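# Contraction by Gaussians on embedded manifolds and positive scalar curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** Convolution with a normalized Gaussian on $\mathbb R^d$ never increases the uniform norm. On a closed $d$-dimensional submanifold of $\mathbb R^n$ the same formula defines the approximation operator $I_\sigma$ studied by Ye and Zhou, whose norm depends on the embedding and may exceed one. We ask which manifolds can be embedded so that $I_\sigma$ is a contraction for every $\sigma>0$. Such a manifold must carry a metric of positive scalar curvature. We prove the converse for simply connected manifolds of dimension $d\ge5$ whose second homology is torsion free ($d$ odd) or zero ($d$ even). In particular, the answer depends on the smooth structure. In our embeddings, every Euclidean ball centered on the manifold cuts out less volume than a flat disc of the same radius. The main tool is a surgery theorem in codimension at least four which controls balls of all radii at once. It fails in codimension three.

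**Keywords** Gaussian kernels · Positive linear operators · Reproducing kernel Hilbert spaces · Extrinsic balls · Scalar curvature · Surgery

**Mathematics Subject Classifications** 41A36 · 53C21 · 53C40 · 57R65

## 1 Introduction and main results

Kernel methods for data on a manifold usually use the Gaussian of the ambient space, and they are analyzed by comparing the manifold with its tangent spaces. This gives the Euclidean estimates up to constants that depend on the embedding. We study the most basic of these constants. Whether it can be brought down to its Euclidean value turns out to be a question of differential topology.

All manifolds are $C^\infty$, and *closed* means compact without boundary. Let $X$ be a closed $d$-dimensional submanifold of $\mathbb R^n$ with its induced metric and volume measure $V$. Ye and Zhou [21] approximate functions on $X$ by

$$I_\sigma(f)(x)=\frac1{(\sqrt{2\pi}\sigma)^d}\int_XK_\sigma(x,y)f(y)\,dV(y),\qquad K_\sigma(x,y)=e^{-|x-y|^2/2\sigma^2}.\tag{1}$$

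The scaling factor is the one for which $I_\sigma(1)=1$ on $\mathbb R^d$. The norm of $I_\sigma$ on $C(X)$ is $\max I_\sigma(1)$, and it tends to $1$ as $\sigma\to0$ by [21, Theorem 1]. Ye and Zhou stress the role of the embedding in their analysis, and their learning algorithm lets $\sigma$ range over all of $(0,\infty)$. This suggests the following notion.

**Definition 1** We call $X$ **contractive** if $\|I_\sigma(f)\|_{C(X)}\le\|f\|_{C(X)}$ for all $f\in C(X)$ and all $\sigma>0$.

*Which closed manifolds have a contractive embedding in some Euclidean space?* We have not found this question in the literature. It has a counterpart for the reproducing kernel Hilbert space $\mathcal H_{K_\sigma}$ of $K_\sigma$ on $X$, namely whether

$$\int_Xf^2\,dV\le(\sqrt{2\pi}\sigma)^d\,\|f\|_{K_\sigma}^2\qquad\forall f\in\mathcal H_{K_\sigma}.\tag{2}$$

The constant in (2) is the best one on $\mathbb R^d$.

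Recall that a closed spin $d$-manifold $M$ has an invariant $\alpha(M)$ [5]. It is a fixed nonzero multiple of the $\hat A$-genus if $4\mid d$, lies in $\mathbb Z_2$ if $d\equiv1,2\pmod 8$, and is zero otherwise. The first main result is proved in Section 5.

**Theorem 1** *Let $M$ be a closed simply connected manifold of dimension $d\ge5$. Assume that $H_2(M;\mathbb Z)$ is torsion free if $d$ is odd, and zero if $d$ is even. The following are equivalent.*

(a) *$M$ has a contractive embedding.*

(b) *$M$ has an embedding for which (2) holds along some sequence $\sigma\to0$.*

(c) *$M$ carries a metric of positive scalar curvature.*

(d) *$M$ is not spin, or $\alpha(M)=0$.*

Thus for $d\equiv3,5,7\pmod8$, $d\ge5$, every closed simply connected manifold with torsion-free $H_2$ has a contractive embedding. For $d\equiv1,2\pmod 8$, $d\ge9$, the invariant $\alpha$ maps the group of homotopy $d$-spheres onto $\mathbb Z_2$ (see [5]). So exactly half of these spheres have a contractive embedding, although they are all homeomorphic.

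The existence part follows from our second main result, proved in Section 4. Let $A$ be the second fundamental form of $X$ and $H=\operatorname{tr}A$. Let $B(x,\rho)$ be the closed ambient ball, $\omega_d$ the volume of the unit ball of $\mathbb R^d$, and $\hat A(M)$ the total $\hat A$-class.

**Theorem 2** *Let $M$ be a closed simply connected manifold of dimension $d\ge5$ with $H_2(M;\mathbb Z)$ torsion free. Assume that $\alpha(M)=0$ if $M$ is spin, and that*

$$\langle\hat A(M)\,e^{c},[M]\rangle=0\qquad\forall c\in H^2(M;\mathbb Q).\tag{3}$$

*Then $M$ is diffeomorphic to a submanifold $X$ of a Euclidean space on which $|A|^2<\frac12|H|^2$ and*

$$\operatorname{Vol}(X\cap B(x,\rho))<\omega_d\rho^d\qquad\forall x\in X,\ \rho>0.\tag{4}$$

Earlier results on the size of $I_\sigma(1)$ are asymptotic. The expansion of $I_\sigma$ as $\sigma\to0$ is given in [2, 16] and to all orders in [13], and that of the left side of (4) as $\rho\to0$ in [7]. The implication (b)$\Rightarrow$(c) is a short deduction from the former. The work lies in the converse. Nash's theorem does not give it, since for small $\sigma$ one already needs $|A|^2$ to be at most the scalar curvature.

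Our plan is to shrink the fibers of bundles, perform surgeries and use bordism. It comes from Gromov and Lawson [4], Schoen and Yau [15] and Stolz [17]. Labbi [11] carried it out in codimension four, for positive Einstein tensor on 2-connected manifolds. The closest work is that of Florit and Hanke [3], who use extrinsic surgery and bundles of Veronese projective planes to construct immersions with $|A|^2<|H|^2$. All these conditions are pointwise. Theorem 2 halves the constant of [3], and it also gives the nonlocal inequality (4), which has no room to spare as $\rho\to0$. Upper bounds for intrinsic balls of one fixed radius are studied as macroscopic scalar curvature (see [10]), whereas (4) concerns extrinsic balls of every radius.

Unlike [3], we do not control the ambient dimension. We also do not settle the question for all simply connected manifolds. For the remaining ones with positive scalar curvature and $d\ge5$, we obtain norm at most $1+\delta$ for any given $\delta>0$ (Proposition 3). Dimensions $d\le3$ are settled completely (Theorem 4).

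## 2 Ideas and facts on the volumes of balls

This section replaces Gaussians by balls and collects the models that occur as limits in the surgery. The three lemmas are proved in the Appendix.

### 2.1 From Gaussians to balls

For a $d$-dimensional set $\Sigma$ and a vector-valued symmetric bilinear form $A$, put

$$\Theta_\Sigma(P,\rho)=\frac{\operatorname{Vol}(\Sigma\cap B(P,\rho))}{\omega_d\rho^d},\qquad W(A)=|\operatorname{tr}A|^2-2|A|^2 .$$

On a submanifold, $W(P)$ means $W$ of the second fundamental form at $P$.

**Definition 2** A pair $(P,\rho)$ with $P\in\Sigma$ and $\rho>0$ is **good** if $W(P)>0$ and $\Theta_\Sigma(P,\rho)<1$. A submanifold is **sub-Euclidean** if all pairs are good. A closed manifold, not necessarily connected, is **admissible** if it is diffeomorphic to a sub-Euclidean submanifold.

**Proposition 1** *A closed sub-Euclidean submanifold is contractive.*

*Proof* Since $e^{-u^2/2\sigma^2}=\int_u^\infty\sigma^{-2}\rho\,e^{-\rho^2/2\sigma^2}d\rho$, Fubini's theorem gives

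$$I_\sigma(1)(x)=\int_0^\infty\Theta_X(x,\rho)\,\frac{\omega_d\rho^{d+1}e^{-\rho^2/2\sigma^2}}{(\sqrt{2\pi}\sigma)^d\sigma^2}\,d\rho.\tag{5}$$

The same formula on $\mathbb R^d$ shows that the weight has integral one. □

To perform surgery we shall bend $X$ near a sphere until it becomes a thin tube. We bend into a new coordinate direction, and so slowly that at each scale the result resembles a cone. Cones of positive slope have $\Theta<1$, which survives small perturbations. The delicate range is where the slope tends to zero. There the limit is a plane, with $\Theta=1$, and we need the sign of the second order term.

### 2.2 Nearly flat graphs

Let $B$ be the unit ball of $\mathbb R^d$. For a Lipschitz map $v:B\to\mathbb R^m$ set

$$Q(v)=\frac1{2\omega_d}\left(\int_B|\nabla v|^2-\int_{\partial B}|v|^2\right).$$

Both $Q$ and $W$ are sums over the coordinates of the target.

**Lemma 1** *Let $\Gamma$ be the graph of $L+v$ over $2B$, where $L$ is linear, $v(0)=0$ and $\operatorname{Lip}(v)\le\delta$. If $\eta=\|L\|+\delta$ is small enough, then*

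$$|\Theta_\Gamma(0,1)-1-Q(v)|\le C\eta^2\delta^2,$$

*with $C=C(d,m)$. Moreover, for every symmetric bilinear form $A$,*

$$Q\big(\tfrac12A(\xi,\xi)\big)=-\frac{W(A)}{8(d+2)}.\tag{6}$$

This contains the expansion $\Theta_X(x,\rho)=1-W(x)\rho^2/(8(d+2))+o(\rho^2)$ of [7]. We use it in the following uniform form.

**Lemma 2** *Let $\Sigma_j$ be submanifolds through $0$ and let $\lambda_j>0$. In each of the following situations, $(0,\lambda_j)$ is good for $\Sigma_j$ when $j$ is large.*

(a) *$\lambda_j\to0$, and in a fixed neighborhood of $0$ the set $\Sigma_j$ is the graph of a map $U_j$ with $\nabla U_j(0)\to0$. For some bounded sequence $\kappa_j>0$ we have $U_j/\kappa_j\to U$ in $C^2$, and $W(\nabla^2U(0))>0$.*

(b) *$\lambda_j\to\lambda\in[0,\infty)$, and near $B(0,\lambda)$ the $\Sigma_j$ converge in $C^2$, with multiplicity one, to a submanifold $\Sigma$. It satisfies $W(0)>0$ and, if $\lambda>0$, also $\Theta_\Sigma(0,\lambda)<1$.*

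### 2.3 Spheres, cones and thin bundles

We embed $\mathbb HP^2$ as the set of rank one projections among the Hermitian $3\times3$ quaternionic matrices. The group $PSp(3)$ acts orthogonally by conjugation and preserves this set.

**Lemma 3** *Let $k\ge3$, and write points of $\mathbb R^d=\mathbb R^p\times\mathbb R^{k+1}$ as $\xi=(\xi',\xi'')$.*

(a) *Round $k$-spheres and $\mathbb HP^2$ are sub-Euclidean. If $F$ is sub-Euclidean, so is $\mathbb R^l\times F$.*

(b) *For $s>0$, the cone $\{(\xi,s|\xi''|)\}$ has $W>0$ where $\xi''\ne0$. It has $\Theta<1$ for every center on it and every radius.*

(c) *For every $b\in\mathbb R^{k+1}$, the function $g_b(\xi)=|b+\xi''|-|b|$ satisfies $Q(g_b)<0$.*

Let $F\subset\mathbb R^m$ be closed and sub-Euclidean, of dimension $k\ge1$. Let $D$ be a compact $l$-dimensional submanifold of a Euclidean space, possibly with boundary. Consider a Euclidean vector bundle over $D$ and a subset $E$ of it which equals $U\times F$ in suitable orthonormal local trivializations. Let $\Psi(w,z)$ map a neighborhood of the zero section smoothly into the ambient space of $D$. Assume that $\Psi(w,0)=w$ and that $\partial_z\Psi(w,0)$ is a linear isometry into the normal space of $D$. For small $\epsilon$, the set $\Sigma_\epsilon=\Psi(\epsilon E)$ is an embedded copy of $E$.

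**Proposition 2** *If $\epsilon_j\to0$ and the points $P_j\in\Sigma_{\epsilon_j}$ tend to an interior point of $D$, then for any radii $\rho_j>0$ the pair $(P_j,\rho_j)$ is good for large $j$. Consequently, a bundle over a closed manifold is admissible if its fiber is $F$ and its structure group acts orthogonally on $\mathbb R^m$.*

*Proof* It suffices to find a good pair in every subsequence. The differential of $\Psi$ is isometric along the zero section. So, along a further subsequence, $\epsilon_j^{-1}(\Sigma_{\epsilon_j}-P_j)$ converges smoothly on compact sets to a congruent copy of $\mathbb R^l\times F$, and $\rho_j/\epsilon_j\to\lambda\in[0,\infty]$.

If $\lambda<\infty$, apply Lemmas 2(b) and 3(a). If $\lambda=\infty$, we still have $W(P_j)>0$. The ball contains volume at most $C\rho_j^l\epsilon_j^k$, so $\Theta\to0$.

For the last statement, embed the base in $\mathbb R^n$, and embed the associated vector bundle isometrically in a trivial bundle $D\times\mathbb R^{m'}\subset\mathbb R^{n+m'}$. By compactness, all pairs are good for small $\epsilon$. □

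## 3 Surgery on sub-Euclidean manifolds

The following theorem is the central step.

**Theorem 3** *Let $X\subset\mathbb R^n$ be closed, sub-Euclidean and of dimension $d$. Let $X'$ be obtained from $X$ by surgery on an embedded sphere $Y\cong S^p$ with framed normal bundle. If $d-p\ge4$, then $X'$ is admissible.*

*Proof* Write $d=p+k+1$, so that $k\ge3$. We construct embeddings $X_\tau$ of $X'$ and show that they are sub-Euclidean for small $\tau>0$. Constants $C$ do not depend on $\tau$.

**Step 1: Construction.** Represent the framing by linear isometries $\nu(y)$ from $\mathbb R^{k+1}$ onto the normal space of $Y$ in $X$. Put $\Phi(y,z)=\exp_y(\nu(y)z)$, and let $r$ be the distance to $Y$ in $X$. After dilating $X$, we may assume that $\Phi$ embeds $Y\times\{|z|\le3\}$ and that $r=|z|$ there.

We work in $\mathbb R^n\times\mathbb R\times\mathbb R^N$. We call the middle coordinate $t$ the height, and omit the last coordinate when it is zero. Fix $T>4$ with $\omega_dT^d>\operatorname{Vol}(X)$. For large $N$, general position gives an embedded $(p+1)$-disc $D$ with

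$$D\cap\{t\ge-T\}=Y\times[-T,0].$$

The frame $\nu$ extends to an orthonormal normal $(k+1)$-frame on $D$ which is independent of $t$ on this collar, because the relevant Stiefel manifold is $p$-connected for large $N$. Let $\beta(t)$ be smooth, equal to $1$ for $t\ge-2$ and to $0$ for $t\le-3$. Writing $w=(y,t)$ on the collar, set

$$\Psi(w,z)=w+\nu(w)z+\beta(t)\big(\Phi(y,z)-y-\nu(y)z\big),\qquad w\in D.$$

This map is of the kind considered in Proposition 2. It equals $(\Phi(y,z),t)$ for $t\ge-2$.

Fix two smooth nondecreasing functions $\psi$ and $\chi$. We require $\psi(r)=r$ for $r\le1$ and $\psi$ constant for $r\ge2$. We require $\chi(x)=1$ for $x\le0$ and $\chi(x)=x$ for $x\ge2$. Put

$$a=1-\tau,\qquad\epsilon=\tau^{2/\tau},\qquad R(t)=\epsilon\,\chi(\tau t/\epsilon)^{1/a}.$$

Since $\epsilon^\tau=\tau^2$, for $r\ge3\epsilon$ the equation $r=R(t)$ is equivalent to $t=\tau r^a$. Let $X_\tau$ be the union of

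- the *graph* $\{(x,\tau\psi(r(x))^a):x\in X,\ r(x)\ge3\epsilon\}$,
- the *neck* $\{(\Phi(y,z),t):y\in Y,\ |z|=R(t),\ -2\le t\le\tau\}$,
- the *handle* $\{\Psi(w,z):w\in D,\ |z|=\epsilon\}$.

The neck agrees with the graph for $3\epsilon\le r\le1$ and with the handle for $-2\le t\le0$. So for small $\tau$ the set $X_\tau$ is a closed embedded submanifold diffeomorphic to $X'$.

**Step 2: Estimates for the neck.** The slope at distance $\ell$ from $Y$ is measured by the decreasing function

$$s(\ell)=\tau\ell^{-\tau}.$$

We have $s(R)=\tau^{-1}\chi^{-\tau/a}$, and differentiation gives

$$R'=\frac{\chi'}{a\,s(R)},\qquad RR''=\frac{\chi\chi''+(\tau/a)\chi'^2}{a\,s(R)^2}.\tag{7}$$

Both numerators are bounded independently of $\tau$.

Let $0<h\le\min\{\rho,1\}$. In any ball of radius $\rho$,

$$\text{the part of the neck with }r\le h\text{ has volume at most }C\rho^{p+1}h^k.\tag{8}$$

Indeed, $y$ is confined to a ball of radius $2\rho$, and hence to a subset of $Y$ of volume at most $C\rho^p$. The relevant arc of the monotone curve $(R(t),t)$ has length at most $h+2\rho$, and each sphere $|z|=R(t)$ has volume at most $Ch^k$.

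**Step 3: Reduction to small balls on the neck.** Suppose that along a sequence $\tau\to0$ there are pairs $(P,\rho)$ which are not good for $X_\tau$. We pass to subsequences freely. Whenever $W(P)\le0$, we replace $\rho$ by $\tau\epsilon$. So we may assume that either $\rho/\epsilon\to0$, or $\Theta_{X_\tau}(P,\rho)\ge1$ throughout.

Suppose first that $\rho$ stays away from $0$. The handle has volume $O(\epsilon^k)$, and the graph converges smoothly to $X$ away from $Y$. Together with (8), this shows that the volume measures of $X_\tau$ converge weakly to that of $X$. In particular $\rho$ is bounded. Let $\rho\to\rho_0$ and $P\to P_0\in X\cup D$. Then

$$1\le\limsup\Theta_{X_\tau}(P,\rho)\le\Theta_X(P_0,\rho_0).$$

This is false if $P_0\in X$. It is false if $P_0=(y,t)$ lies on the collar, since then $X\cap B(P_0,\rho_0)\subset B(y,\rho_0)$. For any other $P_0\in D$, the ball misses $X$ unless $\rho_0\ge T$, and then the inequality contradicts the choice of $T$.

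Hence $\rho\to0$. If $P$ has height at most $-1$, the pair is eventually good by Proposition 2. If $P$ tends to a point of $X\setminus Y$, it is eventually good by Lemma 2(b). There remains the case

$$P=(x,t_0),\qquad x=\Phi(y_0,z_0),\qquad t_0>-1,\qquad \epsilon\le r_0:=|z_0|\to0 .$$

We may assume that either $\rho/r_0\to0$ or $r_0/\rho$ is bounded. Put $\ell=r_0$ in the first case and $\ell=\rho$ in the second. In the second case $\Theta_{X_\tau}(P,\rho)\ge1$. In both cases we may assume

$$\ell\to0,\qquad z_0/\ell\to b\in\mathbb R^{k+1},\qquad s:=s(\ell)\to s_\infty\in[0,\infty].$$

On any fixed ball, $\ell^{-1}(X-x)$ is eventually the graph of a map $u$ over $T_xX$. We may identify $T_xX$ isometrically with $\mathbb R^p\times\mathbb R^{k+1}$, and the normal space with $\mathbb R^{n-d}$, so that

$$u/\ell\to\tfrac12A(\xi,\xi),\qquad z/\ell\to b+\xi''\tag{9}$$

smoothly on compact sets. Here $A$ is the second fundamental form of $X$ at $\lim x$, so $W(A)>0$. We write $\hat r=r/\ell=|z|/\ell$, viewed as a function of $\xi$.

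**Step 4: The steep part.** Let $s_\infty=\infty$, and put $\hat R(t)=R(t_0+\ell t)/\ell$. Then $\hat R(0)\to|b|$. Wherever $\hat R\le|b|+1$ we have $s(R)\ge(|b|+1)^{-\tau}s\to\infty$. By (7), $\hat R'$ and $\hat R\hat R''$ tend to zero uniformly there. Therefore $\hat R\to|b|$ locally uniformly.

If $b=0$, then $\ell=\rho$, and (8) gives $\Theta_{X_\tau}(P,\rho)\to0$. If $b\ne0$, the convergence of $\hat R$ is in $C^2$. By (9), $\ell^{-1}(X_\tau-P)$ then converges in $C^2$ to the product of $\mathbb R^{p+1}$ with a round $k$-sphere, and the pair is eventually good by Lemmas 2(b) and 3(a). Both conclusions are contradictions.

From now on $s_\infty<\infty$. Since $s(3\epsilon/\tau)=\tau^{-1}(3/\tau)^{-\tau}\to\infty$, we eventually have

$$\tau\ell\ge3\epsilon.\tag{10}$$

**Step 5: Balls much smaller than their distance to $Y$.** Let $\rho/r_0\to0$, so that $\ell=r_0$ and $|b|=1$. By (10), near the origin $\ell^{-1}(X_\tau-P)$ is the graph of

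$$U=\big(u,\ s(\hat r^{\,a}-1)\big),$$

and $\hat r^{\,a}-1\to g_b$ in $C^2$ there. If $s_\infty>0$, the pair is eventually good by Lemmas 2(b) and 3(b).

If $s_\infty=0$, then $\nabla U(0)\to0$. With $\kappa=(\ell^2+s^2)^{1/2}$, we may assume

$$U/\kappa\to\big(\tfrac{c_1}2A(\xi,\xi),\ c_2\,g_b\big)\quad\text{in }C^2,\qquad c_1^2+c_2^2=1.$$

The Hessian of $g_b$ at $0$ is a projection of rank $k$. So the Hessian of the limit has

$$W=c_1^2W(A)+c_2^2k(k-2)>0,$$

and the pair is eventually good by Lemma 2(a). This is again a contradiction.

**Step 6: The remaining balls.** Now $\ell=\rho$. Let $\widetilde X$ be the graph of $\tau\max\{r,\tau\rho\}^a$ over $\{r\le1\}\subset X$, and let $\widetilde P$ be its point over $x$. By (10), $\widetilde X$ and $X_\tau$ agree near $P$ wherever $r\ge\tau\rho$.

If $r_0\ge\tau\rho$, then $\widetilde P=P$. Otherwise $\widetilde P$ lies vertically above $P$ and is no higher than any point of the common part. In either case, $\widetilde P$ is at least as close as $P$ to every point of the common part. Applying (8) with $h=\tau\rho$ to the rest, we obtain

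$$\Theta_{X_\tau}(P,\rho)\le\Theta_{\widetilde X}(\widetilde P,\rho)+C\tau^k.\tag{11}$$

Near the unit ball, $\rho^{-1}(\widetilde X-\widetilde P)$ is the graph of $(u,sg)$, where

$$g=\max\{\hat r,\tau\}^a-\max\{\hat r(0),\tau\}^a.$$

We have $\nabla g=a\hat r^{-\tau}\nabla\hat r$ where $\hat r>\tau$, and $\nabla g=0$ almost everywhere else. Since $\tau^{-\tau}\to1$, these gradients are uniformly bounded on $2B$. By (9), $g\to g_b$ uniformly and $\nabla g\to\nabla g_b$ almost everywhere.

If $s_\infty>0$, Fatou's lemma bounds the upper limit of $\Theta_{\widetilde X}(\widetilde P,\rho)$ by the value of $\Theta(0,1)$ for the graph of $s_\infty g_b$. This value is less than $1$ by Lemma 3(b). So the right side of (11) is eventually less than $1$.

If $s_\infty=0$, Lemma 1 with $L=0$ gives

$$\Theta_{\widetilde X}(\widetilde P,\rho)=1+Q(u)+s^2Q(g)+O\big((\rho+s)^4\big).$$

By (6) and (9), $Q(u)/\rho^2$ has a negative limit. By Lemma 3(c), $Q(g)\to Q(g_b)<0$. Thus for some $c>0$, eventually

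$$\Theta_{X_\tau}(P,\rho)\le1-c(\rho^2+s^2)+C\tau^k.$$

Since $s=\tau\rho^{-\tau}\ge\tau$ and $k\ge3$, the right side is eventually less than $1$. This last contradiction proves the theorem. □

A disjoint union of admissible manifolds is admissible: separate them by a distance $T$ such that $\omega_dT^d$ exceeds their total volume. By Theorem 3 with $p=0$, connected sums of admissible manifolds are admissible for $d\ge4$.

For $d\ge5$ we may also perform surgery on circles in a connected sum of copies of $S^1\times S^{d-1}$. So every finitely presented group is the fundamental group of a contractive $d$-manifold.

## 4 Existence of contractive embeddings

We use two known results from topology. For a CW complex $Z$, let $\mathcal T_j(Z)\subset\Omega_j^{\rm Spin}(Z)$ be the subgroup of classes $[E\to N\to Z]$, where $E$ is an $\mathbb HP^2$-bundle with group $PSp(3)$ over a closed spin manifold $N$. Let $ko$ and $ku$ denote connective real and complex $K$-homology.

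- **(S)** (Stolz [17, 18], Kreck and Stolz [9].) The kernel of the natural map $\Omega_j^{\rm Spin}(Z)\to ko_j(Z)$ equals $\mathcal T_j(Z)$ after localization at $2$. If $Z$ is a point, the map is $\alpha$ and the equality holds without localization.
- **(W)** (Wall [20].) Let $\mathcal U$ be a compact connected bordism starting at $M$. If $(\mathcal U,M)$ is $q$-connected and $q\le\dim\mathcal U-4$, then $\mathcal U$ is built on $M$ from handles of index greater than $q$.

*Proof of Theorem 2* We must show that $M$ is admissible.

If $d=5$, then by Barden's classification [1], $M$ is a sphere or a connected sum of linear $S^3$-bundles over $S^2$. If $d=6$, all homology of $M$ is torsion free, and (3) says that the cubic form on $H^2$ and the class $p_1$ vanish. Such manifolds are classified by $b_3$, $H^2$, the cubic form, $p_1$ and $w_2$ [6, 19]. So $M$ is a sphere or a connected sum of copies of $S^3\times S^3$ and linear $S^4$-bundles over $S^2$. Proposition 2 and Theorem 3 cover all these manifolds. Now let $d\ge7$.

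**Step 1: The bordism group.** Let $\mathcal P=(\mathbb CP^\infty)^m$ with $m=b_2(M)$, and choose $f:M\to\mathcal P$ inducing an isomorphism on $\pi_2$. If $M$ is spin, let $\mathcal L$ be the zero bundle over $\mathcal P$. Otherwise let $\mathcal L$ be the Hopf line bundle of the first factor. In that case we choose the basis of $H^2(M;\mathbb Z)$ defining $f$ so that $w_2(M)=w_2(f^*\mathcal L)$.

Let $e\in\{0,2\}$ be the real rank of $\mathcal L$, and let ${\rm Th}$ be its Thom space. Consider closed $d$-manifolds $N$ with a map $g:N\to\mathcal P$ and a spin structure on $TN\oplus g^*\mathcal L$. Their bordism group is $\widetilde\Omega^{\rm Spin}_{d+e}({\rm Th})$, the identification being the transverse preimage of the zero section. Let $\mu$ be the class of $(M,f)$.

**Step 2: The class $\mu$ vanishes in $ko$-homology.** In the nonspin case, put

$$Z={\rm Th}\simeq\mathbb CP^\infty\wedge\big((\mathbb CP^\infty)^{m-1}\big)_+.$$

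In the spin case, put $Z=\mathcal P$. Then $\widetilde{ko}_d({\rm Th})=ko_d\oplus\widetilde{ko}_d(Z)$, and the first component of the image of $\mu$ is $\alpha(M)=0$. So in both cases it suffices to consider $\widetilde{ko}_{d+e}(Z)$.

The space $Z$ has only cells of even dimension. On $\widetilde H^*(Z;\mathbb Z_2)$ the kernel and the image of $Sq^2$ coincide. This holds for $\mathbb CP^\infty$ because $Sq^2x^i=ix^{i+1}$, and it follows for $Z$ from the Künneth formula.

In the Atiyah–Hirzebruch spectral sequence for $\widetilde{ko}_*(Z)$, the terms of odd total degree lie in the rows $q\equiv1\pmod8$. The differential $d^2$ leaving such a row is the dual of $Sq^2$. The one entering it is reduction mod $2$, which is onto here, followed by the dual of $Sq^2$. These rows therefore vanish on the next page, and $\widetilde{ko}_j(Z)=0$ for odd $j$.

For even $j$, the exact sequence $\widetilde{ko}_{j-1}(Z)\to\widetilde{ko}_j(Z)\to\widetilde{ku}_j(Z)$ now embeds $\widetilde{ko}_j(Z)$ in a torsion-free group. So the image of $\mu$ vanishes if it vanishes rationally. Under the Thom isomorphism, its rationalization is

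$$f_*\big((\hat A(M)\cup f^*\hat A(\mathcal L))\cap[M]\big)\in H_*(\mathcal P;\mathbb Q).$$

Replacing $c$ by its multiples in (3) gives $\langle\hat A(M)c^i,[M]\rangle=0$ for all $i\ge0$. Powers of classes of degree two span $H^*(\mathcal P;\mathbb Q)$, so the displayed class is zero.

**Step 3: $M$ is bordant to an admissible manifold.** By (S), an odd multiple of $\mu$ lies in $\mathcal T_{d+e}({\rm Th})$.

Now invert $2$. Both $\Omega_*^{\rm Spin}$ and $ko_*$ are then concentrated in even degrees, so their spectral sequences for ${\rm Th}$ collapse. Hence $\widetilde\Omega_*^{\rm Spin}({\rm Th})[\frac12]$ has a basis over $\Omega_*^{\rm Spin}[\frac12]$ which maps to a basis of $\widetilde{ko}_*({\rm Th})[\frac12]$ over $ko_*[\frac12]$. By Step 2, the coefficients of $\mu$ in this basis lie in the kernel of $\alpha$. By (S) for a point, $2^i\mu\in\mathcal T_{d+e}({\rm Th})$ for some $i$.

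It follows that $\mu\in\mathcal T_{d+e}({\rm Th})$. Represent $\mu$ by an $\mathbb HP^2$-bundle, and make the map from its base transverse to the zero section. We obtain a bordism $\mathcal U$, with the structure of Step 1, from $M$ to an $\mathbb HP^2$-bundle $E$ with group $PSp(3)$. The manifold $E$ may be empty. It is admissible by Proposition 2 and Lemma 3(a).

**Step 4: The bordism consists of permitted surgeries.** The structures of Step 1 are classified by $\mathcal B=\mathcal P\times B{\rm Spin}$, which has finite skeleta. Since $\dim\mathcal U\ge8$, surgery below the middle dimension in the interior of $\mathcal U$ makes the map $\mathcal U\to\mathcal B$ 4-connected [8].

The map $M\to\mathcal B$ is an isomorphism on $\pi_1$ and $\pi_2$, and $\pi_3(\mathcal B)=0$. Hence $(\mathcal U,M)$ is 3-connected. By (W), $\mathcal U$ is built on $M$ from handles of index at least $4$.

Read from $E$, these handles have index at most $d-3$. So $M$ arises from $E$ by adding disjoint $d$-spheres and performing surgeries on spheres of dimension at most $d-4$. Theorem 3 shows that $M$ is admissible. □

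Without any hypothesis on $H_2$, the construction gives an approximate statement.

**Proposition 3** *Let $M$ be a closed simply connected manifold of dimension $d\ge5$ with a metric of positive scalar curvature, and let $\delta>0$. Then $M$ has an embedding $X$ such that $I_\sigma$ has norm at most $1+\delta$ on $C(X)$ for all $\sigma>0$.*

*Proof* By (5), the norm is at most $\Lambda(X)=\sup_{x\in X,\rho>0}\Theta_X(x,\rho)$, a number which is at least $1$.

For $k=2$, the spheres and cones of Lemma 3 still satisfy $\Theta\le1$. So does $\mathbb CP^2$ embedded by projections (see the Appendix). Wherever the proofs of Proposition 2 and Theorem 3 used a second order term, the dilated graphs converge to a plane, so that $\limsup\Theta\le1$. With those terms omitted, the proofs give two conclusions. First, $\Lambda(\Sigma_\epsilon)\to1$ for bundles with fiber $\mathbb CP^2$ or $\mathbb HP^2$. Second, $\limsup\Lambda(X_\tau)\le\Lambda(X)$ for every closed $X$ and every surgery of codimension at least three.

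Finally, $M$ arises by such surgeries from a sphere, an $\mathbb HP^2$-bundle with group $PSp(3)$, or a $\mathbb CP^2$-bundle with group $U(3)\rtimes\mathbb Z_2$. See [3, Example 2.7 and Section 5]. □

## 5 Obstructions to contraction

The inclusion $J:\mathcal H_{K_\sigma}\to L^2(X)$ satisfies $JJ^*=(\sqrt{2\pi}\sigma)^dI_\sigma$. So (2) says exactly that the largest eigenvalue of $I_\sigma$ on $L^2(X)$ is at most $1$. The corresponding eigenfunction is continuous. Hence a contractive $X$ satisfies (2) for every $\sigma$.

**Theorem 4** *Let $X$ be closed and connected, of dimension $d\ge1$. Suppose that (2) holds along a sequence $\sigma\to0$. Then $d\ge2$, and the induced metric is conformal to one of positive scalar curvature. If $d=2$, then $X$ is a round sphere. If $d=3$ and $X$ is contractive, then $X$ is diffeomorphic to $S^3$.*

*Proof* By the Gauss equation, ${\rm Scal}=|H|^2-|A|^2$, so $W=2\,{\rm Scal}-|H|^2$. For smooth $f$, the known expansion [13, 16] therefore reads

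$$I_\sigma(f)=f+\frac{\sigma^2}2\Big(\Delta f-\frac14Wf\Big)+O(\sigma^4)\tag{12}$$

uniformly on $X$, where $\Delta=\operatorname{div}\nabla$. Since $\int fI_\sigma(f)\,dV\le\int f^2dV$ along the sequence, we get

$$\int_X\big(4|\nabla f|^2+Wf^2\big)\,dV\ge0.\tag{13}$$

If $d=1$, then $W=-|A|^2$, and $f=1$ forces the closed curve to be straight, which is impossible. For $d\ge2$, let $A^\circ$ be the trace-free part of $A$. Then

$$W=\frac{d-2}{d-1}\,{\rm Scal}-\frac d{d-1}|A^\circ|^2 .$$

If $A^\circ\equiv0$, then $X$ is a round sphere. For $d=2$ this is forced by taking $f=1$. If $d\ge3$ and $A^\circ\not\equiv0$, let $f>0$ be the first eigenfunction of the conformal Laplacian. By (13),

$$\int_X\Big(\frac{4(d-1)}{d-2}|\nabla f|^2+{\rm Scal}\,f^2\Big)dV\ge\frac d{d-2}\int_X|A^\circ|^2f^2\,dV>0.$$

So the first eigenvalue is positive, and multiplying the metric by $f^{4/(d-2)}$ gives positive scalar curvature.

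Now let $d=3$ and let $X$ be contractive. Then $W\ge0$, by (12) with $f=1$. We use the averaging argument of Lawson and Simons [12]. Suppose that $X$ is not simply connected, and let $\gamma$ be a shortest noncontractible closed geodesic. Let $e_1=\gamma',e_2,e_3$ be a local parallel orthonormal frame along it.

For $v\in\mathbb R^n$, the field $\sum_{i=2}^3\langle v,e_i\rangle e_i$ is globally defined along $\gamma$. Its covariant derivative is $\sum_{i=2}^3\langle v,A_{1i}\rangle e_i$. Summing the second variations of length over an orthonormal basis of vectors $v$, and using the Gauss equation, we obtain

$$0\le\int_\gamma\sum_{i=2}^3\big(2|A_{1i}|^2-\langle A_{11},A_{ii}\rangle\big)=-\frac12\int_\gamma\big(W+|A_{11}|^2+|A_{22}-A_{33}|^2+4|A_{23}|^2\big).$$

Thus $\gamma''=A_{11}=0$ in $\mathbb R^n$, which is impossible for a closed curve. So $X$ is simply connected, and it is diffeomorphic to $S^3$ by Perelman's theorem [14]. □

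*Proof of Theorem 1* We saw above that (a) implies (b). Theorem 4 shows that (b) implies (c). That (c) implies (d) is the theorem of Lichnerowicz and Hitchin [5].

Assume (d). If $d$ is odd, (3) holds for reasons of degree. If $d$ is even, then $H_2(M;\mathbb Z)=0$, so $M$ is spin and (3) follows from $\alpha(M)=0$. Theorem 2 and Proposition 1 give (a). □

The manifold $S^1\times S^2$ has positive scalar curvature and arises from $S^3$ by a surgery of codimension three. By Theorem 4 it has no contractive embedding. So Theorem 3 is false with $4$ replaced by $3$, and positive scalar curvature is not sufficient for arbitrary manifolds.

On the unit sphere $S^2$ one has $I_\sigma(1)=1-e^{-2/\sigma^2}$. Products of round 2-spheres are therefore contractive, although they violate (3). They have $W\equiv0$. We do not know whether (3) is necessary for the strict conclusion of Theorem 2.

## Appendix

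Here we prove the three lemmas of Section 2.

*Proof of Lemma 1* First let $L=0$. The area element of the graph is $1+\frac12|\nabla v|^2+O(\delta^4)$. The function $|\xi|^2+|v(\xi)|^2$ increases along rays. In the unit direction $\theta$ it reaches the value $1$ at radius $1-\frac12|v(\theta)|^2+O(\delta^4)$. Integration gives $\Theta_\Gamma(0,1)=1+Q(v)+O(\delta^4)$.

For general $L$, apply the orthogonal map

$$(\xi,w)\mapsto\big((I+L^TL)^{-1/2}(\xi+L^Tw),\ (I+LL^T)^{-1/2}(w-L\xi)\big).$$

It takes $\Gamma$ to the graph of $\tilde v=(I+LL^T)^{-1/2}\,v\circ\phi^{-1}$, where

$$\phi(\xi)=(I+L^TL)^{1/2}\xi+(I+L^TL)^{-1/2}L^Tv(\xi).$$

We have $\phi(0)=0$ and $\operatorname{Lip}(\phi-{\rm id})=O(\eta^2)$. Hence $\operatorname{Lip}(\tilde v)\le2\delta$ and $|\tilde v-v|=O(\eta^2\delta)$ on $B$, and $\phi^{-1}(B)$ differs from $B$ by a set of volume $O(\eta^2)$. A change of variables gives $Q(\tilde v)=Q(v)+O(\eta^2\delta^2)$. The first case now applies to $\tilde v$.

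For $v=\frac12A(\xi,\xi)$, the second and fourth moments of the sphere give

$$\int_B|\nabla v|^2=\frac{\omega_d|A|^2}{d+2},\qquad\int_{\partial B}|v|^2=\frac{\omega_d\big(|\operatorname{tr}A|^2+2|A|^2\big)}{4(d+2)}.$$

This proves (6). □

*Proof of Lemma 2* In (a), the second fundamental form of $\Sigma_j$ at $0$, divided by $\kappa_j$, tends to $\nabla^2U(0)$. So $W(0)>0$ for large $j$. Put $L_j=\nabla U_j(0)$ and $v_j(\xi)=\lambda_j^{-1}U_j(\lambda_j\xi)-L_j\xi$. Then $v_j/(\kappa_j\lambda_j)\to\frac12\nabla^2U(0)(\xi,\xi)$ in $C^1(2B)$. Lemma 1 yields

$$\frac{\Theta_{\Sigma_j}(0,\lambda_j)-1}{(\kappa_j\lambda_j)^2}\to-\frac{W(\nabla^2U(0))}{8(d+2)}<0.$$

In (b) with $\lambda=0$, write $\Sigma_j$ as a graph over $T_0\Sigma$ and use (a) with $\kappa_j=1$. For $\lambda>0$, the values $W(0)$ converge, and $\limsup\Theta_{\Sigma_j}(0,\lambda_j)\le\Theta_\Sigma(0,\lambda)$ because the balls are closed. □

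*Proof of Lemma 3* (a) Let $m(t)$ be the volume of $\{\theta\in S^k:|\theta-\theta_0|\le t\}$. Polar coordinates give

$$m'(t)=k\omega_kt^{k-1}(1-t^2/4)^{k/2-1}\qquad(0<t<2),$$

and $m$ is constant for $t\ge2$. So $m(t)/t^k$ decreases strictly from $\omega_k$ if $k\ge3$, and is nonincreasing if $k=2$. Also $W=k(k-2)$ on the unit sphere. This settles round spheres.

The projections onto two quaternionic lines at angle $\vartheta\in[0,\pi/2]$ are at distance $\sqrt2\sin\vartheta$. The radial volume density of $\mathbb HP^2$ is proportional to $\sin^7\vartheta\cos^3\vartheta$. Hence $\Theta=1-\frac25\rho^2$ for $\rho\le\sqrt2$, and $\Theta$ decreases afterwards. The expansion following Lemma 1 then gives $W=32$. For $\mathbb CP^2$ the density is $\sin^3\vartheta\cos\vartheta$, which gives $\Theta=\min\{1,4/\rho^4\}$.

Multiplying by $\mathbb R^l$ does not change $W$. It preserves each of the inequalities $\Theta<1$ and $\Theta\le1$, by Fubini's theorem.

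(b) The cone has $k$ equal nonzero principal curvatures, and the others vanish. So $W>0$. For the volume bound we may take $p=0$, again by Fubini's theorem.

Put $c=(1+s^2)^{-1/2}<1$, and parametrize the cone by $h\,(c\theta,cs)$ with $h\ge0$ and $\theta\in S^k$. The volume element is $(ch)^k\,dh\,d\theta$. The squared distance from the point with parameters $(h_0,\theta_0)$ is

$$(h-h_0)^2+hh_0c^2|\theta-\theta_0|^2.$$

At the vertex, $\Theta=c^k<1$. For $h_0>0$, the ball of radius $\rho$ contains the volume

$$\int_0^\infty h^k\,c^k\,m\big(t(h)/c\big)\,dh,\qquad t(h)=\Big(\frac{(\rho^2-(h-h_0)^2)_+}{hh_0}\Big)^{1/2}.$$

For $c=1$ this is the volume of a flat ball. By (a), $c^km(t/c)<m(t)$ for $t>0$, which proves the claim. For $k=2$ the weak inequality holds.

(c) Since $|\nabla g_b|=1$ almost everywhere, we must show that the mean of $g_b^2$ over $\partial B$ exceeds $1/d$. For $b=0$ this mean is $(k+1)/d$.

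For $b\ne0$, let $G(\xi)=|b+\xi''|$, and let $\overline G$ be its mean over $\partial B$. Then $\Delta G=k/G$ and $\Delta(1/G)=-(k-2)G^{-3}<0$. Both identities hold in the sense of distributions, since $k+1\ge4$. So the mean of $\Delta G$ over any ball $tB$ is less than $k/|b|$, and

$$\overline G=|b|+\int_0^1\frac td\,\Big(\text{mean of }\Delta G\text{ over }tB\Big)\,dt<|b|+\frac k{2d|b|}.$$

The mean of $G^2$ over $\partial B$ is $|b|^2+(k+1)/d$. Therefore the mean of $g_b^2=(G-|b|)^2$ equals

$$\frac{k+1}d+2|b|^2-2|b|\,\overline G>\frac1d.\qquad\square$$
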